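# Meta-Learning with Unknown Task-Specific Noise Levels: Minimax Lower Bounds, Exact Efficiency and Hyper-covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Balasubramanian and Paul (2024) estimate the hyper-covariance of a random-effects meta-learning model when all tasks have one known noise variance, and they leave unequal variances open. We quantify the cost of removing this assumption. Our setting has standard Gaussian designs, Gaussian noise, a well-conditioned hyper-covariance, $n\le p$ samples per task and polynomially many tasks $L$. Suppose that the task distribution is sub-Gaussian and that half of the noise variances are at most one. With known variances, the minimax normalized squared error has order $\delta^2=p^3/(n^2L)$, provided $\delta\le1$. We prove that unknown variances multiply it by at least a constant times $(1+\log(1/\delta)/n)^2$. We construct estimators that match this bound for every fixed $n$ and for all $n\gtrsim\log^4(e/\delta)$. For Gaussian task distributions, fixed $n$ and variances drawn from any fixed law, we find the exact asymptotic minimax risk and attain it without knowing that law. The price of unknown variances is then bounded over all laws if and only if $n\ge5$, and its supremum is $n(n+1)(n-2)/[(n-4)(n^2-5n+8)]$.

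## 1 Introduction

A meta-learning method pools many training tasks in order to predict well on a new one. The tasks often come from sources of different quality, so the method should rely mostly on the accurate ones. This paper asks whether it can do so without being told which tasks those are.

We consider the training tasks
$$y^{(\ell)}=X^{(\ell)}\beta^{(\ell)}+\sigma_\ell\,\varepsilon^{(\ell)},\qquad \ell=1,\dots,L,\tag{1}$$
where $X^{(\ell)}$ is $n\times p$ and the coefficients $\beta^{(\ell)}$ are i.i.d. and centered, with covariance $\Omega/p$. Jin, Balasubramanian and Paul (2024), henceforth JBP, show that $\Omega^{-1}$ is the best weight matrix for generalized ridge regression on a test task. They estimate $\Omega$ by a method of moments that requires only a sub-Gaussian task distribution. Their Theorem 3.1 states the rate $\sqrt{p^2/L}$ when $n\asymp p$ and all $\sigma_\ell$ equal a known $\sigma$. Their Remark 3.1 poses the case of unequal variances as an open problem.

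Unequal variances do not prevent unbiased estimation, since the noise drops out of products of distinct responses. However, one very noisy task can ruin an equally weighted average. The natural remedy is to discount tasks with large responses, and it meets two obstacles:

- A noisy task with few samples can look quiet by chance.
- The size of $y^{(\ell)}$ depends on $\beta^{(\ell)}$, so the weights change the task distribution whose covariance is being estimated.

We show that each obstacle yields a lower bound for all estimators. Call the ratio of the minimax risks with unknown and known variances the *price*. Table 1 summarizes the results.

| Task distribution | Noise variances | Samples per task | Price |
|---|---|---|---|
| Sub-Gaussian | Half are at most 1 | any $n\le p$ | $\gtrsim(1+\log(1/\delta)/n)^2$ |
| | | $n$ fixed | $\asymp\log^2(e/\delta)$ |
| | | $\log^4(e/\delta)\lesssim n\le p$ | $\asymp1$ |
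| Gaussian | Worst law with mass $\ge\alpha$ on $[0,1]$ | $n\le3$ | $\asymp\alpha^{-(4-n)/(4+n)}$ |
| | | $n=4$ | $\asymp\sqrt{\log(1/\alpha)}$ |
| Gaussian | Supremum over all laws | $n\ge5$ fixed | $\frac{n(n+1)(n-2)}{(n-4)(n^2-5n+8)}$ |

*Table 1: The price under Assumptions 2.1–2.3, with $\delta^2=p^3/(n^2L)$. The Gaussian rows are limits for fixed laws of the variances. The two rows with $\alpha\le1/2$ compare the worst-case limiting risks.*

Theorem 2.1 is the main lower bound. Under the nonparametric task model of JBP, no fixed number of samples per task gives a bounded price. Theorem 3.1 gives the matching estimators. In particular, for $n\asymp p$ the rate $\sqrt{p^2/L}$ survives in our setting, even if half of the tasks are arbitrarily noisy. Theorems 2.2 and 2.3 treat Gaussian tasks, where only the first obstacle remains.

### 1.1 Related Work

Unknown group-specific variances go back to Bartlett (1936) and Neyman and Scott (1948). Their estimator of a common mean from groups of size $n$ has efficiency $(n-2)/n$, and Theorem 2.3(i) is a second-order analogue. The case of one observation per group is studied by Chierichetti et al. (2014), Liang and Yuan (2020), Compton and Valiant (2024) and Diakonikolas et al. (2025). This is the closest line of work. We borrow its device of assuming that only a subset of the variances is bounded, and our example for $n\le3$ adapts the two-level mixture of Liang and Yuan. Those papers estimate a center of symmetry, so symmetric weights create no bias. The obstacle behind Theorem 2.1 does not arise there.

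Lower bounds for meta-learning appear in Lucas et al. (2021). Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for a shared subspace. The scale $p^3/(n^2L)$ is familiar from compressive covariance estimation (Azizyan et al., 2018), and we claim no novelty for it. Hong et al. (2023) derive optimal weights for heteroscedastic PCA, and Tan et al. (2022) estimate the noise covariance of tasks that share a design. We know of no earlier minimax analysis of $\Omega$ with unknown task-specific variances.

Our tools include the second-order Stein identity as used by Li (1992), linear aggregation (Nemirovski, 2000) and iterated bias correction (Hall and Martin, 1988). We also use the duality between linear estimators and signed measures (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Fisher informations with higher derivatives were studied by Lions and Toscani (1995).

### 1.2 Notation

- $|v|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $\mathbb S_p$ is the space of symmetric $p\times p$ matrices.
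- $\phi_K$ is the density of $N(0,K)$ on $\mathbb R^n$, $\phi_t=\phi_{tI}$, and $z\sim N(0,I_n)$.
- For a smooth positive function $f$ on $\mathbb R^n$, $\mathcal J(f)=\int\|\nabla^2f\|_F^2/f$. In particular, $\mathcal J(\phi_t)=n(n+1)/t^2$.
- For a generic task, $(x_i,y_i)$ is its $i$-th sample, $b=|\beta|^2$ and $t=b+\sigma^2$. Given $(\beta,\sigma)$, we have $y\sim N(0,tI_n)$.
- $\mathcal L_g(\xi)=\int e^{-\xi s}g(ds)$ is the Laplace transform of a measure $g$.
- The constants $c,C>0$ may depend on $\tau$ and $A$ below. They may depend on $n$ only when $n$ is said to be fixed.

## 2 Characterizing the price of unknown noise levels

### 2.1 Assumptions

**Assumption 2.1 (Data generation).** The entries of all $X^{(\ell)}$ and $\varepsilon^{(\ell)}$ in (1) are i.i.d. $N(0,1)$ and independent of the coefficients and the noise levels.

This is a special case of the designs allowed by JBP, so our lower bounds apply to any model containing it. Our upper bounds are proved only for this case.

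**Assumption 2.2 (Random regression coefficients).** Fix $\tau\ge\sqrt2$. The $\beta^{(\ell)}$ are i.i.d., independent of the noise levels, with a law in the class $\mathcal P$ of centered laws such that
$$\tfrac12I\preceq\Omega:=p\,\mathbb E\beta\beta^\top\preceq2I,\qquad\mathbb Ee^{\sqrt p\,v^\top\beta}\le e^{\tau^2|v|^2/2}\quad\text{for all }v.$$

**Assumption 2.3 (Scaling).** Fix $A>3$. The dimension $p$ is sufficiently large, $1\le n\le p$, $L\le p^A$, and $\delta^2:=p^3/(n^2L)\le1$.

The *risk* of an estimator is $p^{-1}\mathbb E\|\hat\Omega-\Omega\|_F^2$. Clipping the eigenvalues of $\hat\Omega$ to $[1/2,2]$ is a projection onto a convex set containing $\Omega$. We may therefore assume that the loss is at most $9/4$.

### 2.2 Lower bound for sub-Gaussian task distributions

Let $\mathcal N$ be the set of deterministic vectors $(\sigma_1,\dots,\sigma_L)$ with $\sigma_\ell\le1$ for at least half of the indices. Let $\mathfrak R$ be the minimax risk over $\mathcal P\times\mathcal N$. Let $\mathfrak R^{\mathsf{OR}}$ be the same quantity for estimators that are given the $\sigma_\ell$.

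**Theorem 2.1.** *Under Assumptions 2.1–2.3, $c\delta^2\le\mathfrak R^{\mathsf{OR}}\le C\delta^2$ and*
$$\mathfrak R\ge c\,\delta^2\Big(1+\frac{\log(1/\delta)}{n}\Big)^2.$$

**Remark 2.1.** The hard instances are mild. The task distribution is a finite mixture of well-conditioned Gaussians. The variances are drawn from a known geometric law with mass $2/3$ at $1$ and mean of order $T\asymp\log(1/\delta)/n$. When $T$ is large, no estimator has risk of smaller order than $\delta^2T^2$ on these instances. For $n\ge4$, the equally weighted average of the statistics $U$ in Section 3 already achieves this order, by (11).

### 2.3 Precise asymptotics for Gaussian task distributions

Now let $\beta^{(\ell)}\sim N(0,\Omega/p)$, with $\frac12I\preceq\Omega\preceq2I$ and $\operatorname{tr}\Omega=p$. Let the $\sigma_\ell^2$ be i.i.d. from a law $\Pi$ on $[0,\infty)$. Write $\mathfrak R_\Pi$ for the minimax risk over such $\Omega$ when $\Pi$ is known. Write $\mathfrak R_\Pi^{\mathsf{OR}}$ for the minimax risk when the $\sigma_\ell$ are also observed. Define
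$$f_\Pi=\int\phi_{1+s}\,\Pi(ds),\qquad J(\Pi)=\mathcal J(f_\Pi),\qquad J^{\mathsf{OR}}(\Pi)=n(n+1)\int\frac{\Pi(ds)}{(1+s)^2}.$$

**Theorem 2.2.** *Fix $n\ge1$ and any law $\Pi$. Under Assumption 2.1, as $p\to\infty$ with $L/p^3\to\infty$ and $L\le p^A$,*
$$\mathfrak R_\Pi=(1+o(1))\frac{p^3}{L\,J(\Pi)},\qquad\mathfrak R_\Pi^{\mathsf{OR}}=(1+o(1))\frac{p^3}{L\,J^{\mathsf{OR}}(\Pi)}.$$

No moment condition on $\Pi$ is needed. The limiting price is $J^{\mathsf{OR}}(\Pi)/J(\Pi)$, and the next result determines how large it can be.

**Theorem 2.3.** *(i) For $n\ge5$,*
$$\sup_\Pi\frac{J^{\mathsf{OR}}(\Pi)}{J(\Pi)}=\frac{n(n+1)(n-2)}{(n-4)(n^2-5n+8)}.$$
*(ii) For $n\le4$ the supremum is infinite. More precisely, let $0<\alpha\le1/2$ and take infima over laws with $\Pi[0,1]\ge\alpha$. Then $\inf J^{\mathsf{OR}}\asymp\alpha$, whereas*
$$\inf J\asymp\alpha^{8/(n+4)}\quad(n\le3),\qquad\inf J\asymp\frac{\alpha}{\sqrt{\log(1/\alpha)}}\quad(n=4).$$

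**Remark 2.2.** The constant in (i) equals $45/4$ for $n=5$ and $6$ for $n=6$. It is about $1.18$ for $n=50$, and it behaves like $1+8/n$. The underlying inequality is of Hardy–Rellich type, with formal extremal $|y|^{4-n}$. This explains why four is the critical sample size.

### 2.4 Predictive risk on a new task

Consider an independent test task with a standard Gaussian $n_*\times p$ design $X$, where $n_*\asymp p$, and a fixed known noise level $\sigma_*>0$. Let $R(Q\mid X)$ be the predictive risk of the generalized ridge estimator $(X^\top X+p\sigma_*^2Q^{-1})^{-1}X^\top y$.

**Proposition 2.1.** *If $\Omega$ and $\hat\Omega$ have spectra in $[1/2,2]$, then with probability $1-O(e^{-cp})$ over $X$,*
$$R(\hat\Omega\mid X)-R(\Omega\mid X)\asymp p^{-1}\|\hat\Omega-\Omega\|_F^2.$$
*The constants depend on $\sigma_*$ and on the bounds for $n_*/p$.*

Our loss is therefore equivalent, up to constants, to the excess predictive risk of a well-conditioned learned weight matrix.

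## 3 Estimation of the hyper-covariance matrix $\Omega$

The construction rests on exponential weights. Since $e^{-\xi t}=e^{-\xi\sigma^2}e^{-\xi b}$, the noise levels cancel from the ratio
$$\Omega_\xi:=\frac{\mathbb E[e^{-\xi t}\,p\beta\beta^\top]}{\mathbb Ee^{-\xi t}}=\frac{\mathbb E[e^{-\xi b}\,p\beta\beta^\top]}{\mathbb Ee^{-\xi b}}.\tag{2}$$
Extrapolating to $\xi=0$ gives a pilot estimator with little bias but too much variance. We remove the excess variance by projecting the pilot onto a low-dimensional space of weighted moment matrices. There is one version for small tasks and one for large tasks.

### 3.1 Weighted moment statistics

**Small tasks.** For $H:\mathbb R^n\to\mathbb S_n$, put $S(H)=p\,[X^\top H(y)X-\operatorname{tr}H(y)\,I_p]$. For $\xi>0$, put
$$s_\xi=\cos(\sqrt{2\xi}\,y_1),\qquad S_\xi=-\frac p{2\xi}\,s_\xi\,(x_1x_1^\top-I_p).$$

**Large tasks.** Let $m=\lfloor n/2\rfloor$ and $M=\lceil\log(e/\delta)\rceil+1$. Define
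$$\hat t=\frac1m\sum_{i\le m}y_i^2,\qquad U=\frac p{m(m-1)}\sum_{m<i\ne j\le2m}y_iy_j\,x_ix_j^\top.$$
Let $\mathcal Q$ be the operator $\mathcal Qw(t)=\mathbb Ew(t\chi_m^2/m)$, and let $e_\xi(t)=e^{-\xi t}$. For complex $\xi$ with positive real part, put
$$w_\xi=\sum_{j=0}^{M-1}(I-\mathcal Q)^je_\xi,\qquad s_\xi=w_\xi(\hat t),\qquad S_\xi=s_\xi U.$$

In both versions, $S_\xi$ and $s_\xi$ estimate the numerator and the denominator of the first ratio in (2).

### 3.2 The estimator and its rates

Let $h=p^{-1/10}$ and $r=\lceil10A\rceil$. Split the tasks at random into a validation part of size $\lceil hL\rceil$ and a main part. A bar denotes an average over one part. The *pilot* of a part is
$$\tilde\Omega=\sum_{j=1}^r(-1)^{j+1}\binom rj\frac{\bar S_{jh}}{\max(\bar s_{jh},1/8)}.$$

From the main part, form a linear space $\mathcal V\subset\mathbb S_p$.

- For large tasks, $\mathcal V$ is spanned by the real and imaginary parts of $\bar S_\xi$, for $\xi$ in $\Xi=\{1+iu:u\in h\mathbb Z,\ |u|\le M+1\}$.
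- For small tasks, $\mathcal V$ is spanned by three families:
  - (a) the matrices $\bar S_{\xi_j}$, where $\xi_j=\pi^2j^2/(2k)$, $1\le j\le k$, and $k=\lceil C_0\log(e/\delta)\rceil$ for a large constant $C_0=C_0(\tau)$;
  - (b) the matrices $\bar S(H)$ with $H(y)=\cos(\omega^\top y)E$, where $E\in\mathbb S_n$ and $\omega$ is among the first $\lceil\log p\rceil$ points of a fixed enumeration of $\mathbb Q^n$;
  - (c) the powers $\check\Omega^2,\dots,\check\Omega^r$, where $\check\Omega$ is the clipped pilot of the main part.

The estimator $\hat\Omega$ is obtained by projecting the validation pilot orthogonally onto $\mathcal V$ and clipping the eigenvalues to $[1/2,2]$. Apart from the data, it uses only $n,p,L,A$ and $\tau$.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold.*

*(i) For fixed $n$, the small-task estimator has risk at most $C\delta^2\log^2(e/\delta)$, uniformly over $\mathcal P\times\mathcal N$.*

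*(ii) There is a constant $C_1$ such that, for $n\ge C_1\log^4(e/\delta)$, the large-task estimator has risk at most $C\delta^2$, uniformly over $\mathcal P\times\mathcal N$.*

*(iii) In the setting of Theorem 2.2, the small-task estimator has risk at most $(1+o(1))p^3/(LJ(\Pi))$, uniformly in $\Omega$.*

**Remark 3.1.** For $n\asymp p$, part (ii) gives $\mathbb E\|\hat\Omega-\Omega\|_F^2\le Cp^2/L$. This implies the rate in Theorem 3.1 of JBP, and no task needs more than $p$ samples.

**Remark 3.2.** We do not determine the exact order of $\mathfrak R$ when $1\ll n\ll\log^4(e/\delta)$. In that range, applying (i) to one sample per task shows that Theorem 2.1 is sharp up to a power of $\log(e/\delta)$.

## A Proofs for Section 2

The upper bounds in Theorems 2.1 and 2.2 are proved in Appendix B.

### A.1 Technical lemmas

For a matrix-valued $F$, a positive $f$ and a probability measure $q$, Cauchy–Schwarz gives
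$$\int\frac{\|F*q\|_F^2}{f*q}\le\int\frac{\|F\|_F^2}f.\tag{3}$$
It also shows that $\mathcal J$ is subadditive and that, for $f=\int\phi_t\,\mu(dt)$ with $\mu\ge0$,
$$\frac{\|\nabla^2f\|_F^2}f\le\int\frac{\|\nabla^2\phi_t\|_F^2}{\phi_t}\,\mu(dt)\quad\text{pointwise.}\tag{4}$$

Fix a smooth cutoff $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $d=p(p+1)/2-1$ be the dimension of the space of traceless symmetric matrices.

**Lemma A.1.** *Consider $L$ i.i.d. tasks from a smooth model indexed by traceless $\Delta\in\mathbb S_p$ with $\|\Delta\|\le\rho$. Suppose that the score of one task satisfies $\mathbb E\|\mathrm{score}\|_F^2\le\mathcal I$ for all such $\Delta$. Then, under some prior, every estimator satisfies*
$$\mathbb E\|\hat\Delta-\Delta\|_F^2\ge\frac{d^2}{L\mathcal I+Cp^3/\rho^2}.$$

*Proof.* Let $\gamma$ be the isotropic Gaussian density on this space with coordinate variance $c\rho^2/p$. For small $c$, it gives mass at least $1/2$ to $\{\|\Delta\|\le\rho/2\}$. Take the prior $\pi\propto\kappa(\|\Delta\|/\rho)^2\gamma(\Delta)$. The operator norm is 1-Lipschitz, so $\int|\nabla\pi|^2/\pi\le C(1+dp)/\rho^2$. Now apply Theorem C.1. ∎

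The derivative of $\phi_K$ in a direction $\dot K$ is $\frac12\langle\dot K,\nabla^2\phi_K\rangle$. In each model below, the conditional density $f_X$ of $y$ given $X$ therefore has $\Delta$-gradient equal to the traceless part of $X^\top F_XX/(2p)$, for an explicit $F_X$. Hence
$$\mathbb E\big[\|\mathrm{score}\|_F^2\mid X\big]\le\frac{\|X\|^4}{4p^2}\int\frac{\|F_X\|_F^2}{f_X}.\tag{5}$$

The next lemma is the key construction. It writes a smoothly truncated Gaussian of large variance as a signed mixture of Gaussians of variance at most one.

**Lemma A.2.** *Let $k$ be an integer such that $T=k/(4n)\ge4$. There are $b_0,\dots,b_k\in[1/2,1]$ and real numbers $g_0,\dots,g_k$ such that $\sum_jg_j=1$, $\Lambda:=\sum_j|g_j|\le2\cdot8^k$, and $\psi=\sum_jg_j\phi_{b_j}$ satisfies*
$$\|\nabla^2\psi(y)\|_F\le C\Big(\frac{|y|^2}{T^2}+\frac{\sqrt n}T\Big)\phi_T(y).\tag{6}$$

*Proof.* Put $\theta=1-1/T$. Let $(Y_v)_{v\ge0}$ be the pure birth process that starts at $0$ and has rate $\theta+j/k$ in state $j$. Its law is negative binomial:
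$$\mathbb P(Y_v=j)=\binom{\theta k+j-1}je^{-\theta v}(1-e^{-v/k})^j.$$
Set $\Gamma(v)=\mathbb E\kappa(Y_v/k)$, and set $\psi_0(y)=\phi_T(y)\Gamma(v)$ with $v=|y|^2/2$. Then
$$\psi_0(y)=(2\pi T)^{-n/2}e^{-v}\sum_{j<k}\kappa(j/k)\binom{\theta k+j-1}j(1-e^{-v/k})^j.$$
Expand the powers, and note that $(2\pi T)^{-n/2}e^{-(1+i/k)v}=(b_i/T)^{n/2}\phi_{b_i}(y)$ with $b_i=(1+i/k)^{-1}$. The binomial coefficients in the display are at most $4^k$. Thus $\psi_0$ is a combination of the $\phi_{b_i}$ whose coefficients have absolute sum at most $4^k\sum_{j<k}2^j\le8^k$.

The birth rates are at most $2$ up to state $k$. Markov's inequality therefore gives $\Gamma(v)\ge1-4v/k$. Under $\phi_T$ the mean of $v$ is $nT/2=k/8$, so $\int\psi_0\ge1/2$. Define $\psi=\psi_0/\int\psi_0$.

The generator of $Y$ maps $j\mapsto\kappa(j/k)$ to $j\mapsto k^{-1}\kappa_1(j/k)$, where
$$\kappa_1(x)=(\theta+x)\,k\,[\kappa(x+1/k)-\kappa(x)].$$
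This function vanishes on $[1,\infty)$, and both it and its derivative are bounded by absolute constants. Applying the generator once and twice gives $|\Gamma'|\le C/k$ and $|\Gamma''|\le C/k^2$. Since $k\ge T$, (6) follows from
$$\nabla^2\psi_0=\phi_T\big[(\Gamma''-2\Gamma'/T+\Gamma/T^2)\,yy^\top+(\Gamma'-\Gamma/T)\,I\big].\qquad∎$$

### A.2 Proof of the lower bounds in Theorem 2.1

**Known variances.** Take $\beta\sim N(0,(I+\Delta)/p)$, all $\sigma_\ell=1$, and $\rho=1/2$. Here $F_X=\nabla^2f_X$, and (3) gives $\mathcal J(f_X)\le\mathcal J(\phi_1)=n(n+1)$. By (5) and Lemma C.1, $\mathcal I\le Cn^2$. Lemma A.1 now yields $\mathfrak R\ge\mathfrak R^{\mathsf{OR}}\ge c\delta^2$.

**The hard instances.** Let $k=\lfloor c_0\log(1/\delta)\rfloor$ for a small constant $c_0=c_0(A)$. Put $T=k/(4n)$ and $\rho=\sqrt\delta$. If $T<4$, the previous bound already proves the theorem. Assume that $T\ge4$. Since $\delta\ge p^{-A}$, we then have $n\le k\le C\log p$.

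Take $b_j$, $g_j$ and $\Lambda$ from Lemma A.2, and set $\zeta=p^{-1/3}+4\Lambda\rho$. Because $p^{-A}\le\delta\le e^{-k/c_0}$, for any prescribed constant $C'$ we can choose $c_0$ so that
$$\zeta\le e^{-C'k}.\tag{7}$$

For traceless $\Delta$ with $\|\Delta\|\le\rho$, let $\sqrt p\,\beta$ have the law
$$\frac12N(0,I)+\frac12\sum_j\frac{|g_j|}\Lambda\,N\big(0,\ b_jI+2\Lambda\operatorname{sign}(g_j)\Delta\big).$$
By (7), every component has covariance between $I/4$ and $5I/4$. The hyper-covariance is $\bar bI+\Delta$, where $\bar b\in[3/4,1]$ does not depend on $\Delta$. So this law belongs to $\mathcal P$.

Draw the variances independently, with
$$\mathbb P\big(\sigma^2=1+(T-1)i\big)=2\cdot3^{-i-1},\qquad i=0,1,2,\dots$$
Let $q$ be the resulting density of $\sigma\varepsilon$. Shifting $i$ by one shows that $q\ge\frac13\phi_{T-1}*q$.

**The information in one task.** Write
$$K_0=XX^\top/p,\qquad C_j=b_jK_0+2\Lambda\operatorname{sign}(g_j)X\Delta X^\top/p,\qquad V=K_0+(T-1)I.$$
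Then $F_X=\nabla^2\psi_X*q$, where $\psi_X=\sum_jg_j\phi_{C_j}$. Moreover, $f_X\ge\frac12\phi_{K_0}*q\ge\frac16\phi_V*q$. By (3),
$$\int\frac{\|F_X\|_F^2}{f_X}\le12\int\frac{\|\nabla^2\psi\|_F^2}{\phi_V}+12\int\frac{\|\nabla^2(\psi_X-\psi)\|_F^2}{\phi_V}.\tag{8}$$

Consider the event $\mathcal E=\{\|K_0-I\|\le p^{-1/3}\}$. On $\mathcal E$ we have $n\|V/T-I\|=o(1)$, so $\int(\phi_T/\phi_V)^2\phi_T\le C$. By (6) and Cauchy–Schwarz, the first integral on the right of (8) is at most $Cn^2/T^2$.

On $\mathcal E$ we also have $\|C_j-b_jI\|\le\zeta$. All matrices $K$ on the segment from $b_jI$ to $C_j$ have spectrum in $[1/4,2]$. Differentiating $\nabla^2\phi_K=\phi_K(K^{-1}yy^\top K^{-1}-K^{-1})$ along this segment gives
$$\|\nabla^2(\phi_{C_j}-\phi_{b_j})(y)\|_F\le C^n\zeta\,(n+|y|^2)^2e^{-|y|^2/4}.$$
Since $3I\preceq V\preceq2TI$, we have $\phi_V\ge(4\pi T)^{-n/2}e^{-|y|^2/6}$. The last integral in (8) is therefore at most $\Lambda^2\zeta^2(CT)^n\le\zeta^2e^{Ck}$. By (7), this is at most $T^{-2}$.

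Off $\mathcal E$, we use that the score is the conditional expectation of the score of the pair (mixture label, $\beta$). The latter is independent of $X$ and has second moment at most $C\Lambda^2p^2\le p^C$. Also, $\mathbb P(\mathcal E^c)\le2e^{-cp^{1/3}}$ by Lemma C.1. Together with (5), these bounds give $\mathcal I\le Cn^2/T^2$.

**Conclusion.** By (7), $\delta T^2\le1$. Lemma A.1 shows that the Bayes risk is at least
$$\frac{cp^3}{Ln^2/T^2+p^3/\delta}=\frac c{\delta^{-2}T^{-2}+\delta^{-1}}\ge\frac c2\,\delta^2T^2.$$
By Hoeffding's inequality, the random noise levels lie outside $\mathcal N$ with probability at most $e^{-L/18}$. This is $o(\delta^2)$, because $L\ge p$. The loss is bounded, so $\mathfrak R\ge c\delta^2T^2$. ∎

### A.3 Proof of the lower bounds in Theorem 2.2

Take $\Omega=I+\Delta$ and $\rho=1/2$. Let $\lambda=\lambda_{\min}(X\Omega X^\top/p)$ and $j(\lambda)=\mathcal J\big(\int\phi_{\lambda+s}\,\Pi(ds)\big)$. Here $F_X=\nabla^2f_X$, and (3) gives
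$$\mathcal J(f_X)\le j(\lambda)\le n(n+1)/\lambda^2.$$

The function $j$ is continuous on $(0,\infty)$. Indeed, its integrand is pointwise continuous in $\lambda$ and is dominated by the right side of (4). That dominating function and its integral are both continuous in $\lambda$, so generalized dominated convergence applies.

Uniformly in $\Delta$, both $\lambda$ and $\|X\|^2/p$ tend to $1$ in probability. Lemma C.1 supplies uniform integrability. Hence (5) gives $\mathcal I\le J(\Pi)/4+o(1)$. Since $d\sim p^2/2$ and $L\gg p^3$, Lemma A.1 proves the bound for $\mathfrak R_\Pi$.

If $\sigma$ is observed, the same argument applies with $n(n+1)\int(\lambda+s)^{-2}\Pi(ds)$ in place of $j(\lambda)$. ∎

### A.4 Proof of Theorem 2.3

In this proof, $t=1+s$ with $s\sim\Pi$.

**Part (i).** Let $a=4-n$, and define
$$H(y)=\frac{\nabla^2|y|^a}{|y|^a}=\frac a{|y|^2}\Big(I+(a-2)\frac{yy^\top}{|y|^2}\Big),\qquad\lambda_n=\frac{(n-4)(n^2-5n+8)}{n-2}.$$
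Then
$$\|H\|_F^2=\frac{a^2(n^2-5n+8)}{|y|^4},\qquad y^\top Hy=a(a-1),\qquad\operatorname{tr}H=\frac{2a}{|y|^2}.$$
Using $\mathbb E|z|^{-2}=1/(n-2)$ and $\mathbb E|z|^{-4}=1/((n-2)(n-4))$, we obtain
$$\int\langle H,\nabla^2\phi_t\rangle=\int\|H\|_F^2\,\phi_t=\lambda_n/t^2.$$
Averaging over $t$ and applying Cauchy–Schwarz gives $J(\Pi)\ge\lambda_n\mathbb Et^{-2}$. Hence $J^{\mathsf{OR}}/J\le n(n+1)/\lambda_n$.

For sharpness, let $t$ have density proportional to $t$ on $[1,R]$. Both informations are homogeneous of degree one in the mixing measure, so we omit the normalization. Thus $f_R=\int_1^Rt\phi_t\,dt$ and $J^{\mathsf{OR}}=n(n+1)\log R$.

The integral $\int_0^\infty t\phi_t\,dt$ is a constant multiple of $|y|^a$. Substituting $t=|y|^2v$ shows that, on the region $D\le|y|^2\le R/D$,
$$\|\nabla^2f_R/f_R\|_F^2\le(1+\epsilon_D)\|H\|_F^2,$$
where $\epsilon_D\to0$ as $D\to\infty$, uniformly in $R$. This region contributes at most $(1+\epsilon_D)\lambda_n\log R$ to $\mathcal J(f_R)$. By (4), its complement contributes at most
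$$\int_1^R\mathbb E\big[\|zz^\top-I\|_F^2;\ t|z|^2\notin[D,R/D]\big]\frac{dt}t\le\mathbb E\big[\|zz^\top-I\|_F^2\,(2\log D+|\log|z|^2|)\big].$$
The right side is finite and does not depend on $R$. Let $R\to\infty$ and then $D\to\infty$.

**Part (ii), lower bounds on $J$.** The claim for $J^{\mathsf{OR}}$ is immediate from its definition. We have $f_\Pi\le f_\Pi(0)=c\,\mathbb Et^{-n/2}$. By Plancherel's identity, $\int\|\nabla^2f_\Pi\|_F^2=c\,\mathbb E(t+t')^{-2-n/2}$, where $t'$ is an independent copy of $t$.

Let $x_0=\mathbb P(t\le2)\ge\alpha$, and let $x_j=2^{-jn/2}\,\mathbb P(2^j<t\le2^{j+1})$ for $j\ge1$. The two facts above give
$$J\ge\frac{cQ}{\sum_jx_j},\qquad Q=\sum_jx_j^2\,2^{-j(2-n/2)}\ge\alpha^2.$$
Apply Cauchy–Schwarz to $\sum_{j\le m}x_j$, and bound the remaining sum by $2^{-mn/2}$. This yields
$$\frac1J\le\frac C\alpha\Big(\sum_{j\le m}2^{j(2-n/2)}\Big)^{1/2}+\frac{C\,2^{-mn/2}}{\alpha^2}.$$
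Choosing $2^m\asymp\alpha^{-4/(n+4)}$ proves both lower bounds.

**Part (ii), upper bounds on $J$.** We may assume that $\alpha$ is small. For any positive Gaussian mixture $g$,
$$\mathcal J(\alpha\phi_1+g)\le2\alpha^2\int\|\nabla^2\phi_1\|_F^2/g+2\mathcal J(g).\tag{9}$$

For $n\le3$, take $g=(1-\alpha)\phi_R$ with $R=\alpha^{-4/(n+4)}$. Since $\phi_R\ge R^{-n/2}\phi_1$, (9) is at most $C(\alpha^2R^{n/2}+R^{-2})\le C\alpha^{8/(n+4)}$.

For $n=4$, let $m=\lfloor\frac14\log_2(1/\alpha)\rfloor$ and $x=\alpha m^{-3/2}$. Take
$$g=x\sum_{j=1}^m(m+1-j)\,4^j\phi_{2^j}=\frac x{4\pi^2}\sum_{j=1}^m(m+1-j)\,e^{-|y|^2/2^{j+1}}.$$
Its mass is at most $Cx4^m\le1/2$. Put the mass missing from $\alpha\phi_1+g$ at $t=1/\alpha$. By subadditivity, this adds at most $C\alpha^2$ to $J$.

Since $g\ge cxm^2e^{-|y|^2/4}$, the first term of (9) is at most $C\alpha^2/(xm^2)$. To bound $\mathcal J(g)$, consider the shells $2^{i-1}<|y|^2\le2^i$ for $2\le i\le m$, and the ball $|y|^2\le2$ for $i=1$. The $i$-th region has volume at most $C4^i$. On it,
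$$g\ge cx(m+1-i)^2,\qquad\|\nabla^2g\|_F\le Cx\sum_j(m+1-j)2^{-i-|i-j|}\le Cx(m+1-i)2^{-i}.$$
Each region therefore contributes at most $Cx$. By (4), the set $|y|^2>2^m$ contributes at most
$$x\sum_j(m+1-j)\,\mathbb E\big[\|zz^\top-I\|_F^2;\ |z|^2>2^{m-j}\big]\le Cx.$$
Thus $J\le C(\alpha^2/(xm^2)+xm+\alpha^2)\le C\alpha/\sqrt m$. ∎

### A.5 Proof of Proposition 2.1

Let $V=X\Omega X^\top/p+\sigma_*^2I$ and $G=\Omega X^\top V^{-1}/p$. Define $\hat V$ and $\hat G$ in the same way from $\hat\Omega$. The two ridge estimators are $Gy$ and $\hat Gy$. Since $\beta-Gy$ is uncorrelated with $y$, the excess risk equals $\|(\hat G-G)V^{1/2}\|_F^2$. Direct calculation gives
$$\hat G-G=\frac1p\Big(I+\frac{\Omega X^\top X}{p\sigma_*^2}\Big)^{-1}(\hat\Omega-\Omega)X^\top\hat V^{-1}.$$
On the event $\|X\|\le C\sqrt p$, the two inverses and $V$ have singular values in $[c,C]$. The excess risk is then of order $p^{-2}\|(\hat\Omega-\Omega)X^\top\|_F^2$. By Bernstein's inequality, the squared norm is of order $n_*\|\hat\Omega-\Omega\|_F^2$ with probability $1-2e^{-cn_*}$. ∎

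## B Proofs for Section 3

### B.1 Technical lemmas

Let $H$ be smooth, with $H$ and its derivatives of polynomial growth. Integrating by parts twice in the entries of $X$ gives
$$\mathbb E[S(H)\mid\beta,\sigma]=c_H(t)\,p\beta\beta^\top,\qquad c_H(t)=\mathbb E\sum_{i,j}(\partial_i\partial_jH_{ij})(\sqrt t\,z).\tag{10}$$
For $t>0$, we also have $c_H(t)=\int\langle H,\nabla^2\phi_t\rangle$.

Given $(\beta,\sigma)$, the vectors $y_ix_i$ are i.i.d. with mean $\beta$ and covariance $tI+\beta\beta^\top\preceq2tI$. Hence $\mathbb E[U\mid\beta,\sigma]=p\beta\beta^\top$. For $D\in\mathbb S_p$ with $\|D\|_F=1$, Hoeffding's decomposition gives
$$\mathbb E[\langle D,U\rangle^2\mid\beta,\sigma]\le p^2\Big[(\beta^\top D\beta)^2+\frac{8t|D\beta|^2}m+\frac{8t^2}{m(m-1)}\Big].\tag{11}$$
Summing over an orthonormal basis yields $\mathbb E[\|U\|_F^2\mid\beta,\sigma]\le Ct^2p^4/n^2$.

**Lemma B.1.** *For small tasks, let $n$ be fixed, $\xi>0$ and $\epsilon_0=0$. For large tasks, let $n\ge C_1\log^4(e/\delta)$, $\xi\in(0,1]\cup\Xi$ and $\epsilon_0=C\delta$. Put $x=\operatorname{Re}\xi$. Then $|s_\xi|\le C$, and*
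$$\big|\mathbb E[s_\xi\mid\beta,\sigma]-e^{-\xi t}\big|\le\epsilon_0,\qquad\mathbb E[S_\xi\mid\beta,\sigma]=\mathbb E[s_\xi\mid\beta,\sigma]\,p\beta\beta^\top.$$
*Moreover, for every $\sigma$ and every $D\in\mathbb S_p$ with $\|D\|_F=1$,*
$$\mathbb E\|S_\xi\|_F^2\le Cx^{-2}p^4/n^2,\qquad\mathbb E|\langle D,S_\xi\rangle|^2\le Cx^{-2}p^3/n^2.$$

*Proof.* For small tasks, the identities follow from (10). The moment bounds follow from $\mathbb E\langle D,x_1x_1^\top-I\rangle^2=2$.

For large tasks, $|\xi|\le3Mx$. On the strip $|\operatorname{Im}v|\le1/(12M)$, the function $F(v)=\exp(-\xi e^v)$ is bounded in modulus by $\exp(-xe^{\operatorname{Re}v}/2)$. Cauchy's estimate gives, for real $v$,
$$|F^{(j)}(v)|\le\frac{C\,j!\,(12M)^j}{1+xe^v}.$$

In the variable $v=\log t$, the operator $\mathcal Q$ averages over translations by $Z=\log(\chi_m^2/m)$. For $m\ge10$, we have $\mathbb E|Z|e^{|Z|}\le C/\sqrt m$ and $\mathbb Ee^{2|Z|}\le C$. Write a $j$-fold difference as an integral of $F^{(j)}$, with independent increments $Z_1,\dots,Z_j$. For $j\le M$ and $C_1$ large, this gives
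$$|(I-\mathcal Q)^je_\xi(t)|\le\frac{C\,(CjM/\sqrt m)^j}{1+xt}\le\frac{Ce^{-j}}{1+xt}.$$

It follows that $|w_\xi(t)|\le C/(1+xt)$ and that $|\mathcal Qw_\xi-e_\xi|=|(I-\mathcal Q)^Me_\xi|\le C\delta$. It also follows that
$$\mathbb E[|s_\xi|^2\mid\beta,\sigma]\le Cx^{-2}(1+t)^{-2}.$$
Given $(\beta,\sigma)$, the statistics $\hat t$ and $U$ are independent. The remaining claims now follow from (11), together with $\mathbb E(p\beta^\top D\beta)^2\le Cp$ from Lemma C.2 and $\mathbb E|D\beta|^2\le2/p$. ∎

We condition on the split. Within a part, let $\Pi$ be the average of the laws of the $\sigma_\ell^2$. It is their empirical distribution if they are deterministic, and their common law if they are i.i.d.

**Lemma B.2.** *In the setting of Lemma B.1, suppose that $\mathcal L_\Pi(rh)\ge1/4$ in both parts. Then $p^{-1}\mathbb E\|\check\Omega-\Omega\|_F^2\le Ch^{-2}\delta^2$, and*
$$p^{-1}\mathbb E\|\hat\Omega-\Omega\|_F^2\le p^{-1}\mathbb E\operatorname{dist}_F(\Omega,\mathcal V)^2+C\epsilon_0^2+Cp^{-1/5}\delta^2.$$

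*Proof.* By Lemma C.2, the first $r$ derivatives of $\xi\mapsto\Omega_\xi$ are bounded in operator norm on $[0,1]$. The formula for an $r$-th finite difference gives
$$\Big\|\sum_{j=1}^r(-1)^{j+1}\binom rj\Omega_{jh}-\Omega\Big\|\le Ch^r\le C/L.$$

Fix $\xi=jh$ with $j\le r$. Put $\nu=\mathcal L_\Pi(\xi)\,\mathbb Ee^{-\xi b}$, which is at least $1/8$ for large $p$. Put $\hat\nu=\max(\bar s_\xi,1/8)$. Then $|\hat\nu-\nu|\le|\bar s_\xi-\nu|$, and
$$\frac{\bar S_\xi}{\hat\nu}-\Omega_\xi=\frac{(\bar S_\xi-\mathbb E\bar S_\xi)+(\mathbb E\bar S_\xi-\nu\Omega_\xi)+(\nu-\hat\nu)\Omega_\xi}{\hat\nu}.$$
Let $\mathsf P$ be a deterministic orthogonal projection on $\mathbb S_p$, and suppose that the part has $L'$ tasks. Applying Lemma B.1 to the three terms gives
$$\frac1p\mathbb E\|\mathsf P(\tilde\Omega-\Omega)\|_F^2\le C\Big[\frac L{L'}\frac{\delta^2}{h^2}\min\Big(1,\frac{\operatorname{rank}\mathsf P}p\Big)+\epsilon_0^2+\frac1{L'}\Big].\tag{12}$$

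Note that $1/L\le\delta^2/p$. Taking $\mathsf P$ to be the identity in the main part proves the first claim.

For the second claim, let $\mathsf P$ project onto $\mathcal V$. It is independent of the validation part, and its rank is at most $\sqrt p$ for large $p$. Apply (12) with $L'\ge hL$, and use
$$\|\mathsf P\tilde\Omega-\Omega\|_F^2=\operatorname{dist}_F(\Omega,\mathcal V)^2+\|\mathsf P(\tilde\Omega-\Omega)\|_F^2.\qquad∎$$

It now suffices to find a good element of $\mathcal V$, and its coefficients may depend on unknown quantities. For large tasks, the next lemma provides them. Let $B$ be the constant in Lemma C.2.

**Lemma B.3.** *If $\Pi[0,1]\ge1/3$, there are complex numbers $(a_\xi)_{\xi\in\Xi}$ with $\sum|a_\xi|\le C$ such that*
$$W(b)=\operatorname{Re}\sum_{\xi\in\Xi}a_\xi\,\mathcal L_\Pi(\xi)\,e^{-\xi b}$$
*satisfies $|W-1|\le C\delta$ on $[0,B]$.*

*Proof.* Let $g$ be a signed measure on $[0,B]$ with total variation at most one. Put $F=\mathcal L_\Pi\mathcal L_g$ and $\eta=\sup_{|u|\le M}|F(1+iu)|$. Note that $|F(1+iu)|\le1$ for all real $u$.

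Let $\mu$ be the standard Cauchy law. The function $e^{B(\xi-1)}\mathcal L_g(\xi)$ is bounded and analytic to the left of the line $\operatorname{Re}\xi=1$. The function $\mathcal L_\Pi$ is bounded and analytic to its right. Apply Theorem C.2 to them at the points $0$ and $2$, and add the two inequalities:
$$\log\big(|\mathcal L_g(0)|\,\mathcal L_\Pi(2)\big)\le B+\int\log|F(1+iu)|\,\mu(du)\le B+(1-1/M)\log\eta.$$
We have $\mathcal L_\Pi(2)\ge e^{-2}/3$ and $\eta^{1-1/M}\le e\max(\eta,e^{-M})$. Hence $|\mathcal L_g(0)|\le C(\eta+\delta)$.

The $r$-th derivative of $u\mapsto F(1+iu)$ is bounded by $\sup_tt^re^{-t}\le r!$. Lagrange interpolation at $r$ consecutive grid points gives $\eta\le C(\max_\Xi|F|+h^r)$. Therefore, for a constant $C_2$,
$$|\mathcal L_g(0)|\le C_2\max_\Xi|F|+C\delta.$$

The functions $W$ with $\sum|a_\xi|\le C_2$ form a compact convex subset of $C[0,B]$. By the Hahn–Banach theorem, its distance from the constant function $1$ equals $\sup_g[\mathcal L_g(0)-C_2\max_\Xi|F|]$. This is at most $C\delta$. ∎

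### B.2 Proof of Theorem 3.1

For parts (i) and (ii), Hoeffding's inequality for sampling without replacement shows that $\Pi[0,1]\ge1/3$ in both parts, except with probability $2e^{-chL}=o(\delta^2)$. The loss is bounded, so we may assume that this event holds. Lemma B.2 then applies.

We use the following consequence of Lemma C.2. If $|W|\le C$ on $[0,\infty)$ and $|W-1|\le C\delta$ on $[0,B]$, then
$$\big\|\mathbb E[W(b)\,p\beta\beta^\top]-\Omega\big\|\le C\delta+Cp\,\mathbb E[b;\,b>B]\le C\delta.\tag{13}$$
From now on, $\Pi$ and all averages refer to the main part.

**Part (i).** Poisson summation gives
$$\sum_{j\in\mathbb Z}(-1)^je^{-v\pi^2j^2/(2k)}=\sqrt{\frac{2k}{\pi v}}\sum_{j\in\mathbb Z}e^{-(2j+1)^2k/(2v)}.$$
For $v\in[1,B+1]$, the right side is at most $Ce^{-ck}$. So is the contribution of $|j|>k$ to the left side. Thus, for $C_0$ large,
$$W(b)=2\sum_{j=1}^k(-1)^{j+1}e^{-(b+1)\xi_j}$$
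satisfies $|W-1|\le C\delta$ on $[0,B]$. It is an alternating sum with decreasing terms, so $0\le W\le2$ on $[0,\infty)$.

Consider
$$\Omega^*=2\sum_{j=1}^k(-1)^{j+1}\frac{e^{-\xi_j}}{\mathcal L_\Pi(\xi_j)}\,\bar S_{\xi_j}\in\mathcal V.$$
Its mean is $\mathbb E[W(b)\,p\beta\beta^\top]$, so (13) controls its bias. Its coefficients are at most $6$ in absolute value, since $\mathcal L_\Pi(\xi)\ge e^{-\xi}/3$. By Lemma B.1 and Minkowski's inequality,
$$\big(p^{-1}\mathbb E\|\Omega^*-\mathbb E\Omega^*\|_F^2\big)^{1/2}\le C\delta\sum_j\xi_j^{-1}\le Ck\delta.$$
Lemma B.2 completes the proof.

**Part (ii).** Take $\Omega^*=\operatorname{Re}\sum_{\xi\in\Xi}a_\xi\bar S_\xi\in\mathcal V$, with the coefficients from Lemma B.3. By Lemma B.1 and (13), its bias is at most $C\delta$ in operator norm. Since $\operatorname{Re}\xi=1$ on $\Xi$ and $\sum|a_\xi|\le C$, we also have $p^{-1}\mathbb E\|\Omega^*-\mathbb E\Omega^*\|_F^2\le C\delta^2$. Now apply Lemma B.2.

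**Part (iii).** Since $\Pi$ is fixed, $\mathcal L_\Pi(rh)\to1$, and Lemma B.2 applies with $\epsilon_0=0$. Write $f=f_\Pi$ and $J=J(\Pi)$. Then $J>0$, and $J<\infty$ by (4).

The functions $\cos(\omega^\top y)$ with $\omega\in\mathbb Q^n$ span a dense subspace of the even functions in $L^2(f)$. Indeed, if an even $g$ is orthogonal to all of them, the Fourier transform of $gf$ vanishes. Fix $\epsilon>0$. Approximating $\nabla^2f/(Jf)$ and rescaling, we obtain a finite combination $H$ of the functions in family (b) such that
$$\int\langle H,\nabla^2f\rangle=1,\qquad\int\|H\|_F^2\,f\le\frac{1+\epsilon}J.$$
For large $p$, we have $\bar S(H)\in\mathcal V$.

The function $c_H$ is a finite linear combination of exponentials $e^{-\xi t}$. For Gaussian tasks, $\Omega_\xi=\Omega(I+2\xi\Omega/p)^{-1}$, and $b\to1$ in probability uniformly in $\Omega$. Using (10) and expanding the inverse, we obtain
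$$\mathbb E\bar S(H)=a_1\Omega+\sum_{i=2}^ra_i\Omega^i+O(p^{-r})\quad\text{in operator norm.}$$
Here $a_1\to\int c_H(1+s)\,\Pi(ds)=1$, and $a_i=O(1/p)$ for $i\ge2$. Take
$$\Omega^*=a_1^{-1}\Big(\bar S(H)-\sum_{i=2}^ra_i\check\Omega^i\Big)\in\mathcal V.$$

We have $\|\check\Omega^i-\Omega^i\|_F\le C\|\check\Omega-\Omega\|_F$. By Lemma B.2, the error from using $\check\Omega$ in place of $\Omega$ has normalized mean square $O(p^{-2}h^{-2}\delta^2)=o(\delta^2)$. The remainder $O(p^{-r})$ is $o(\delta)$.

Finally, $H$ is bounded and continuous, and $\|S(H)\|_F\le p\|X\|^2\|H(y)\|_F+O(p^{3/2})$. Since $\|X\|^2/p\to1$ and the law of $y$ tends to $f$,
$$\mathbb E\|S(H)\|_F^2\le p^4\Big(\int\|H\|_F^2\,f+o(1)\Big).\tag{14}$$
The main part has $(1-o(1))L$ tasks. By Lemma B.2, the risk is at most $(1+\epsilon+o(1))p^3/(LJ)$. The estimator does not depend on $\epsilon$, so we may let $\epsilon\to0$. ∎

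### B.3 Proof of the upper bounds in Theorems 2.1 and 2.2

For $\mathfrak R^{\mathsf{OR}}$, keep only the tasks with $\sigma_\ell\le1$. If $n\ge4$, average their statistics $U$. If $n\le3$, average $\frac p2y_1^2(x_1x_1^\top-I)$ instead. By (10) and (11), these statistics are unbiased for $\Omega$ and have second moment at most $Cp^4/n^2$. The risk is therefore at most $C\delta^2$.

The bound on $\mathfrak R_\Pi$ is Theorem 3.1(iii).

For $\mathfrak R_\Pi^{\mathsf{OR}}$, let $t_\ell=1+\sigma_\ell^2$ and $H_\ell(y)=(yy^\top-t_\ell I)/t_\ell^2$. Then $c_{H_\ell}$ is the constant $n(n+1)/t_\ell^2$. Hence $\sum_\ell S^{(\ell)}(H_\ell)/(LJ^{\mathsf{OR}})$ is unbiased. The variables $\|H_\ell(y^{(\ell)})\|_F$ have bounded moments of every order. The argument for (14) therefore gives $\mathbb E\|S^{(\ell)}(H_\ell)\|_F^2\le(1+o(1))p^4J^{\mathsf{OR}}$, which proves the bound. ∎

## C Auxiliary Results

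**Theorem C.1 (van Trees inequality; Gill and Levit, 1995).** *Consider a smooth model with parameter $\theta\in\mathbb R^d$ and Fisher information matrix $I(\theta)$. Let $\pi$ be a compactly supported Lipschitz prior density. Every estimator satisfies*
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{d^2}{\int\operatorname{tr}I(\theta)\,\pi(\theta)\,d\theta+\int|\nabla\pi|^2/\pi}.$$

**Theorem C.2 (Poisson–Jensen inequality; Garnett, 1981, Chapter II).** *Let $F$ be bounded and analytic on one of the two open half-planes bounded by $\operatorname{Re}\xi=1$, and continuous up to that line. Let $\xi_0\in\{0,2\}$ be the point in that half-plane. Then*
$$\log|F(\xi_0)|\le\int\log|F(1+iu)|\,\frac{du}{\pi(1+u^2)}.$$

The last two lemmas collect standard facts. For the tail bounds, see Vershynin (2018).

**Lemma C.1.** *Let $X$ be a standard Gaussian $n\times p$ matrix with $n\le p$. With probability at least $1-2e^{-u^2/2}$, all its singular values lie within $\sqrt n+u$ of $\sqrt p$. For fixed $n$, every fixed moment of $\|X\|^2/p$ and of $p/\lambda_{\min}(XX^\top)$ stays bounded as $p\to\infty$.*

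The last claim holds because each diagonal entry of $(XX^\top)^{-1}$ is distributed as $1/\chi^2_{p-n+1}$.

**Lemma C.2.** *Under Assumption 2.2, the variables $b$ and $\sqrt p\,v^\top\beta$ with $|v|=1$ have moments of every fixed order bounded in terms of $\tau$. There is $B=B(\tau)$ such that $\mathbb P(b>B)\le e^{-p}$. Moreover, $\mathbb E(p\beta^\top D\beta)^2\le Cp\|D\|_F^2$ for all $D\in\mathbb S_p$.*

For the last claim, diagonalize $D$ and apply Minkowski's inequality, using $\sum_i|\lambda_i(D)|\le\sqrt p\,\|D\|_F$.
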